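\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,natbib}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}_n}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ind}{\bm{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{\sc A Sharp Degree-Moment Threshold for Spectral Clustering in Network Cluster-Robust Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster-robust inference on a single network calls for large clusters of low conductance. \citet{leung} proposes to find them by applying $k$-means to the row-normalized eigenvectors of the graph Laplacian. We determine when this is guaranteed to work, for connected networks, a fixed number $L\geq3$ of clusters, and unweighted $k$-means solved exactly. If degrees have a bounded moment of order greater than two, every large cluster returned has vanishing conductance whenever the $L$th eigenvalue $\lambda_L$ vanishes. No spectral gap is needed. Two moments are not enough. We construct networks with bounded second moments, $\lambda_L\to0$, and $\lambda_{L+1}$ bounded away from zero, on which the algorithm returns only large clusters, at least two of them with nonvanishing conductance. With six or more clusters, a 5 percent randomization test can then have size arbitrarily close to one half, or higher, under Gaussian data with a fixed range of dependence. For bounded degrees, the worst-case conductance of a large cluster has exact order $\lambda_L^{1/4}$, although partitions with conductance $O(\lambda_L^{1/2})$ always exist.
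\end{abstract}

\section{Introduction}

A researcher who wants to cluster standard errors on a single network must first divide it into clusters. \citet{leung} shows that, under weak dependence, the clusters are asymptotically independent if they have vanishing \emph{conductance}, meaning that a vanishing share of their links lead outside. By the higher-order Cheeger inequality, $L$ such clusters exist exactly when the $L$th smallest Laplacian eigenvalue $\lambda_L$ tends to zero. To compute them, he recommends the spectral clustering algorithm of \citet{njw}.

The first two steps of this program are theorems. The third rests on an informal argument and on simulations. Leung reasons in his \S3.4 that a large gap above $\lambda_L$ should bring the output close to the partition that minimizes conductance, and he reports that the algorithm also performs well on simulated networks without a gap. One might therefore hope to complete the theory by proving that $\lambda_L\to0$ makes the computed clusters suitable for inference. This paper finds how far such a result can go.

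\bigskip\noindent{\bf Contributions.}
We study the algorithm as Leung states it, on a connected network, with $L$ fixed and the unweighted $k$-means problem solved exactly. Call a cluster \emph{large} if its share of the units is bounded away from zero. These are the clusters that he recommends using for inference.

Our main result is a family of examples (Theorem \ref{tlower}). For each $L\geq3$ and $q\in[2,\infty]$, we construct networks whose degrees have a bounded $q$th moment and that admit a partition with conductance $O(\lambda_L)=o(\lambda_{L+1})$. On these networks the algorithm returns $L$ large clusters, two of which have conductance at least of order
\[
 \lambda_L^{(q-2)/(4q-2)}.
\]
For $q=2$, the conductance does not vanish, and cluster-robust tests can fail badly (Corollary \ref{cinf}). For bounded degrees, $q=\infty$, the exponent is $1/4$, half of that in the Cheeger inequality.

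Both endpoints are sharp. For every $q>2$, each large cluster returned by the algorithm has conductance $O(\lambda_L^\gamma)$ for some $\gamma>0$, and $\gamma=1/4$ if degrees are bounded (Theorem \ref{tupper}). This bound places no condition on $\lambda_{L+1}$. A spectral gap is thus neither necessary nor sufficient for the large computed clusters to have vanishing conductance, whereas a bound on the $q$th degree moment guarantees this if and only if $q>2$.

The threshold matches one that arises in Leung's theory for a different reason. To control covariances, his Assumption 5 restricts moments of order $2+2\epsilon$ of neighborhood sizes. Unless his dependence coefficient for linked units vanishes, this bounds the same moment of the degrees. In that case his condition on the conductance of the clusters can be replaced, for the output of the algorithm, by $\lambda_L\to0$.

\bigskip\noindent{\bf Related Literature.}
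\citet{lot} prove the higher-order Cheeger inequality with a randomized rounding scheme and ask whether $k$-means can be analyzed in its place. The main conductance-based guarantees for $k$-means assume that $\lambda_{L+1}$ is large relative to the optimal conductance \citep{psz,km,ms}. They use an embedding without row normalization and weight units by degree. The closest result to ours is Theorem 1(b) of \citet{miz}, which treats row normalization, again with degree weights. It requires the gap to be large relative to the ratio of the largest to the smallest volume in the optimal partition. That ratio diverges in our examples, and our upper bound restricts neither it nor the gap. \citet{li} also study normalized embeddings from the standpoint of conductance. We know of no earlier result that identifies the moment threshold or the exponent $1/4$.

\citet{gm} use paths and trees to build graphs on which spectral bisection is far from optimal. Those examples exploit the slack in the Cheeger inequality, while in ours the algorithm misses the Cheeger bound itself. \citet{zr} emphasize that small, weakly attached sets create uninformative small eigenvalues, and we use such sets as one ingredient. Our upper bound builds on two known ideas. Optimal quantizers put no mass on the boundaries between cells \citep{gl}, and we use a quantitative form of this fact, related to the margin condition of \citet{lev}. Summing an eigenvector or PageRank equation over a level set controls the links that leave it \citep{ac,kll}.

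Section \ref{ssetup} defines the algorithm, and Section \ref{ssum} explains the results informally. Formal statements are in Section \ref{smain} and the networks are built in Section \ref{scon}. Section \ref{sconc} concludes. Proofs are in the appendix.

\section{Setup}\label{ssetup}

Let $\bm A$ be the adjacency matrix of a connected, simple, undirected network on $\N=\{1,\dots,n\}$, with degrees $d_i$ and diagonal degree matrix $\bm D$. For $S\subseteq\N$, let $\vol(S)=\sum_{i\in S}d_i$, let $\abs{\partial S}$ count the links with exactly one endpoint in $S$, and let $\phi(S)=\abs{\partial S}/\vol(S)$ be the conductance. We write $p(S)=\abs S/n$ for the share of units in $S$ and $\En$ for an average over units. The relation $x\lesssim y$ means $x\leq Cy$ for a constant $C$, and $x\asymp y$ means that this holds in both directions.

\subsection{Spectral Partitions}

The Laplacian $\bm I-\bm D^{-1/2}\bm A\bm D^{-1/2}$ has eigenvalues $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_n$. \citet{lot} show that some partition into $L$ sets has all conductances at most $C_L\lambda_L^{1/2}$. In the other direction, among any $L$ disjoint nonempty sets, one has conductance at least $\lambda_L/2$. The latter fact also holds for disconnected networks.

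Let the columns of the $n\times L$ matrix $\bm V$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_L$. With $V_i$ its $i$th row, the \emph{position} of unit $i$ is $X_i=V_i/\norm{V_i}$.

\begin{definition}
A \emph{spectral partition} is a partition $\C_1,\dots,\C_L$ of $\N$ that, together with \emph{centers} $c_1,\dots,c_L\in\R^L$, minimizes
\begin{equation}\label{kmeans}
 \frac1n\sum_{\ell=1}^L\sum_{i\in\C_\ell}\norm{X_i-c_\ell}^2.
\end{equation}
\end{definition}

Our results hold for every choice of eigenvectors and every minimizer. For fixed $L$, a minimizer can be computed from the positions in polynomial time \citep{iki}. We make no claim about local minima found by Lloyd's heuristic.

\subsection{Inference Procedure}

We observe scalars $W_i$ and test the null that their common mean is zero. The randomization test of \citet{crs} compares the Wald statistic of the $L$ cluster means with its values under all $2^L$ sign changes of those means. Its justification requires the means to be asymptotically independent. At any level of at least $2^{1-L}$, the test rejects whenever all $L$ means have the same sign. This includes the 5 percent level when $L\geq6$.

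\section{Summary of Results and Recommendations}\label{ssum}

\noindent{\bf Intuition.}
A tiny, weakly attached set of units contributes a small eigenvalue. After row normalization, it carries almost no weight in \eqref{kmeans}. So $k$-means ignores it and has a spare center. The question is whether that center is used to cut a large community in two.

View an eigenvector, rescaled by $\bm D^{-1/2}$, as an electric potential. A current of order $\lambda=\lambda_L$ per unit flows between large communities through a bottleneck. Suppose degrees are bounded. Then a share of order $\lambda$ of the units, those near the bottleneck, have potentials far from the rest of their community. Giving them the spare center lowers \eqref{kmeans} by order $\lambda$. Now shape the community as a tube with $H$ layers. The potential varies by order $\lambda H^2$ along the tube, so cutting it lowers \eqref{kmeans} by order $\lambda^2H^4$. This option wins once $H$ is a large multiple of $\lambda^{-1/4}$, and the cut has conductance of order $1/H$.

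High-degree units spread the current more quickly. Fewer units then have unusual potentials, and a shorter tube attracts the spare center. With only two bounded moments, the current can be spread so well that a tube of fixed length suffices. The upper bound shows that this is impossible with any higher moment.

\bigskip\noindent{\bf Practical Recommendations.}
A clear spectral gap and large output clusters are no substitute for computing the conductance of the output, as Leung advises. The distances between centers are a useful further diagnostic. If some degree moment of order $q>1$ is bounded, Lemma \ref{lflux} and \eqref{global} show that two clusters share $o(n)$ links whenever $\lambda_L/\norm{c_\ell-c_m}\to0$. Merging clusters whose centers lie within $\lambda_L^{1/2}$ of each other therefore leaves $o(n)$ links between clusters as $\lambda_L\to0$, at the price of having fewer clusters.

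\section{Asymptotic Theory}\label{smain}

\begin{assump}[Degree Moments]\label{adeg}
The network is connected, and $(\En d_i^q)^{1/q}\leq M$. For $q=\infty$, this means $\max_id_i\leq M$.
\end{assump}

\begin{theorem}[Lower Bound]\label{tlower}
Fix integers $2\leq K<L$ and $q\in[2,\infty]$. There are constants $M,c>0$ and a sequence of networks satisfying Assumption \ref{adeg}, with $n\to\infty$, for which the following hold.
\begin{enumerate}[(a)]
\item $\lambda_L\to0$ and $\lambda_L/\lambda_{L+1}\to0$. If $q=2$, then $\lambda_{L+1}\geq c$.
\item There is a partition into $L$ sets of conductance $O(\lambda_L)$, of which $K$ have at least $cn$ units.
\item In every spectral partition, all $L$ clusters have at least $cn$ units, and at least two satisfy
\[
 \phi(\C_\ell)\geq c\,\lambda_L^{(q-2)/(4q-2)},
\]
where the exponent is $1/4$ for $q=\infty$.
\end{enumerate}
\end{theorem}

\noindent The other $L-K$ sets in (b) have $o(n)$ units. Taking $K=L-1$ shows that the failure can occur even when many large, low-conductance clusters are available.

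\begin{theorem}[Upper Bound]\label{tupper}
Let $L\geq2$, $\rho\in(0,1]$, and let Assumption \ref{adeg} hold with $q\in(2,\infty]$. Every cluster of a spectral partition with at least $\rho n$ units satisfies
\[
 \phi(\C_\ell)\leq C\lambda_L^{\gamma},\qquad
 \gamma=\tfrac14\,(1-2/q)^{2(L^2+L+1)},
\]
where $C$ depends only on $L,q,M,\rho$. In particular, $\gamma=1/4$ for $q=\infty$.
\end{theorem}

\noindent For $2<q<\infty$, the exponents in the two theorems do not match, and we do not determine the best one. The restriction to large clusters cannot be removed.

\begin{proposition}\label{psmall}
For each $L\geq3$, there are $c>0$ and a sequence of connected, bounded-degree networks with $\lambda_L\to0$ and $\lambda_{L+1}\geq c$ on which every spectral partition has $\max_\ell\phi(\C_\ell)\geq c$.
\end{proposition}

We turn to inference. Let $M_n(s,k)$ be the average over $i$ of the $k$th power of the number of units within path distance $s$ of $i$.

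\begin{assump}[Weak Dependence]\label{adep}
$\abs{\cov(W_i,W_j)}\leq\kappa_n(s)$ for units at path distance $s\geq1$, where $\inf_n\kappa_n(1)>0$ and, for some $\epsilon>0$,
\[
 \sum_{s=1}^n s\,M_n(s,2+2\epsilon)^{1/(1+\epsilon)}\kappa_n(s)=O(1).
\]
\end{assump}

\noindent This follows from Assumptions 2, 3, and 5 of \citet{leung} if his coefficient $\psi_n(1)$ is bounded away from zero. The proof of his Theorem 1 uses only the covariance and summability bounds above to show that, for any partition and $\ell\neq m$,
\begin{equation}\label{leungbd}
 \frac1n\Big\lvert\cov\Big(\sum_{i\in\C_\ell}W_i,\sum_{j\in\C_m}W_j\Big)\Big\rvert
 \lesssim\big(\abs{\partial\C_\ell}/n\big)^{\epsilon/(1+\epsilon)}.
\end{equation}

\begin{corollary}[Inference]\label{cinf}\hfill
\begin{enumerate}[(a)]
\item Fix $L$. If the networks are connected, Assumption \ref{adep} holds, and $\lambda_L\to0$, then the left side of \eqref{leungbd} tends to zero for any spectral partitions and all $\ell\neq m$.
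\item For $q=2$, the networks in Theorem \ref{tlower} can be chosen with the following property. For each $\eta>0$, there are mean-zero Gaussian data, with bounded variances and independent beyond a fixed path distance, such that the sets in Theorem \ref{tlower}(b) are exactly independent. Yet for large $n$, every spectral partition has two cluster means with correlation at least $1-\eta$, and the randomization test based on it rejects with probability at least $2^{1-K}-\eta$ at any level of at least $2^{1-L}$.
\end{enumerate}
\end{corollary}

\noindent Part (a) gives the conclusion of Leung's Theorem 1 for the computed clusters. In part (b), $K=2$ and $L\geq6$ give a 5 percent test with size at least $1/2-\eta$. That example necessarily violates Assumption \ref{adep}, through its degree distribution.

\section{Construction of the Networks}\label{scon}

Let $\alpha=1-2/q$. We first describe the structure that carries current from a community to its bottleneck.

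A \emph{funnel} is a finite rooted tree whose root $o$ has one child. Each node $k$ has a weight $\mu_k$, with $\mu_o=1$. The edge from $k\neq o$ to its parent $k^-$ has a weight $e_k\geq\max\{\mu_k,\mu_{k^-}\}$. There is also a \emph{bridge weight} $b$, at least as large as $\mu_k$ for every leaf $k$. All weights are integer powers of two.

Let $\omega$ be $b$ times the number of leaves. For $k\neq o$, let $a_k$ be the share of leaves in the subtree rooted at $k$, and let $T_k$ be $\omega a_k$ plus the sum of $e_j$ over the nodes $j$ of that subtree. Let $v_k$ be the sum of $a_j/e_j$ over $k$ and its ancestors other than $o$. Thus $v_k$ is the potential drop from $o$ to $k$ when a unit current is divided equally among the leaves.

\begin{lemma}\label{lfun}
For each $q\in[2,\infty]$, there are funnels indexed by $J\to\infty$ with the following properties, where constants depend only on $q$ and $k$ ranges over nodes other than $o$.
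\begin{enumerate}[(F1)]
\item $\omega$ times the depth of the tree tends to zero, and $\omega v_k\leq1/4$.
\item $T_k\leq4e_k\leq16a_k$.
\item $\sum_k\mu_k(e_k/\mu_k)^q\lesssim1$ if $q<\infty$, and $e_k/\mu_k\lesssim1$ if $q=\infty$.
\item $\sum_{k\colon v_k>z}\mu_k\lesssim\omega^{-\alpha}z^{-2}$ for all $z>0$.
\end{enumerate}
\end{lemma}

\noindent For $q>2$, a path suffices. For $q=2$, we use a binary tree in which every node has a different weight scale. Dividing the current among branches keeps the second moment bounded, and separating the scales prevents one center from profiting from many branches at once.

By an \emph{expander} we mean a simple $d$-regular graph whose second largest adjacency eigenvalue is at most $0.9d$. For each even $d\geq4$, these exist on every sufficiently large number of vertices, because that eigenvalue is at most $2\sqrt{d-1}+o(1)$ with high probability in a random $d$-regular graph \citep{fri}.

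Given a funnel, an integer $H\geq1$, and a large power of two $N$, we build a network in four steps.
\begin{enumerate}
\item Take a path of $H$ nodes, called \emph{layers} $0,\dots,H-1$, with all node and edge weights equal to one. Identify layer $0$ with the root of the funnel. The path is the \emph{tube}, and the nodes of the combined tree are \emph{types}.
\item Replace each type $x$ by $N\mu_x$ units and each edge of weight $e$ by a simple biregular bipartite graph with $Ne$ links. Disjoint complete bipartite blocks will do. Consecutive layers are thus joined by perfect matchings. Make two copies, or \emph{halves}, and join the two copies of each leaf type by a regular bipartite graph with $Nb$ links.
\item If the units of type $x$ now have degree $D_x$, add a $4D_x$-regular expander on that type in each half. Call the result $G$.
\item Let $\bm A^0$ be the disjoint union of $G$, $K-2$ \emph{large} 4-regular expanders on $NH$ units each, and $L-K$ \emph{small} ones on $\lfloor\sqrt N\rfloor$ units each. Connect its $L-1$ components by $L-2$ links with distinct endpoints to obtain $\bm A$.
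\end{enumerate}
For Theorem \ref{tlower}, we take
\begin{equation}\label{Hdef}
 H=\lceil B\omega^{-\alpha/3}\rceil,\qquad \delta=\omega H.
\end{equation}
We first fix a large constant $B$, then let $J\to\infty$, choosing $N$ sufficiently large for each $J$. Note that $\delta\to0$.

\section{Conclusion}\label{sconc}

For fixed $L\geq3$ and exact $k$-means, a bound on the $q$th degree moment ensures that $\lambda_L\to0$ gives vanishing conductance for all large output clusters exactly when $q>2$. For bounded degrees, the rate $\lambda_L^{1/4}$ cannot be improved, even with a spectral gap. Our examples are worst-case constructions. Whether common models of heavy-tailed networks produce the same failure remains open, as does the exact exponent for $2<q<\infty$.

\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Two Properties of \texorpdfstring{$k$}{k}-Means}

In a spectral partition, each center is the mean position of its cluster, and each unit is assigned to a nearest center. Let $r_i$ be the distance from $X_i$ to that center. The positions span $\R^L$, so they take at least $L$ values. Hence the clusters are nonempty and the centers distinct, since otherwise a redundant center could be moved to lower \eqref{kmeans}.

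\begin{lemma}\label{lkm}
Fix $\ell\neq m$. Let $\Delta=\norm{c_\ell-c_m}$, $u=(c_\ell-c_m)/\Delta$, and $t_i=\langle X_i-(c_\ell+c_m)/2,u\rangle$. Then
\begin{enumerate}[(a)]
\item $p\{i\in\C_\ell\colon t_i\leq t\}\leq8t/\Delta$ for all $t\geq0$;
\item $p\{r_i>z\}\leq2L^3p(\C_m)\Delta^2/z^2$ for all $z>0$.
\end{enumerate}
In particular, $t_i>0$ on $\C_\ell$ and, by symmetry, $t_i<0$ on $\C_m$.
\end{lemma}

\begin{proof}
(a) We have $\norm{X_i-c_m}^2-\norm{X_i-c_\ell}^2=2\Delta t_i$, so $t_i\geq0$ on $\C_\ell$. Suppose the set $S$ in (a) is nonempty. Moving it to $\C_m$ raises \eqref{kmeans} by at most $2\Delta t\,p(S)$. Its mean position $X_S$ is at least $\Delta/2$ from $c_m$. Recentering $\C_m\cup S$ therefore lowers the objective by
\[
 \frac{p(S)^2\norm{X_S-c_m}^2}{p(S)+p(\C_m)}\geq\frac{p(S)^2\Delta^2}{4}.
\]
Optimality gives (a).

(b) Assign $\C_m$ to $c_\ell$. This raises the objective by $p(\C_m)\Delta^2$ and frees one center. Let $Y_i$ be $X_i$ minus the center now assigned to $i$, so $\norm{Y_i}\geq r_i$. If the units of $S$ share a center, giving them the free center lowers the objective by $p(S)\norm{Y_S}^2$, where $Y_S$ is the mean of $Y_i$ on $S$. Hence $p(S)\norm{Y_S}^2\leq p(\C_m)\Delta^2$. For each center, coordinate $k$, and sign, apply this to the units assigned to that center with $\pm Y_{ik}>z/\sqrt L$. These at most $2L^2$ sets cover $\{r_i>z\}$, and each has share at most $Lp(\C_m)\Delta^2/z^2$.
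\end{proof}

We repeatedly use the following fact, obtained by integrating the tail bound. If $R_i\geq0$ and $p\{R_i>z\}\leq\nu^2/z^2$ for all $z>0$, then for $1\leq s<2$ and any set $S$,
\begin{equation}\label{weak}
 \big(\En[R_i^s\ind_S]\big)^{1/s}\leq C_s\,\nu\,p(S)^{1/s-1/2}.
\end{equation}

\subsection{Proofs of the Lower Bounds}

\begin{proof}[Proof of Lemma \ref{lfun}]
\emph{Case $q>2$.} Let $s=\lceil3/\alpha\rceil$. Set $y_0=J$ and
\[
 y_{j+1}=y_j-g_j,\qquad g_j=\max\{1,\lfloor y_j/q-j/s\rfloor\},
\]
until $y_D=0$. This happens at some $D\leq J$ because $1\leq g_j\leq y_j$. Take a path with leaf $0$ and root $D$, and let $\mu_j=2^{-sy_j}$, $e_j=\mu_{j+1}$, and $b=\omega=2^{-sJ}$.

Here $a_j=1$ and $e_j/\mu_j=2^{sg_j}\geq8$. Summing geometric series gives $T_j\leq2e_j\leq2$ and $v_j\leq8/(7e_j)\leq1/(7\omega)$, which proves (F1) and (F2). If $q=\infty$, then $g_j=1$. Otherwise $\mu_j2^{sqg_j}\leq2^{sq}\mu_j+2^{-qj}$. This proves (F3). Finally, $g_j\geq y_j/q-j/s-1$ and $y_j\leq J-j$, so
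\[
 \mu_jv_j^2\lesssim2^{s(y_j-2g_j)}\lesssim2^{s\alpha y_j+2j}\leq\omega^{-\alpha}2^{-j}.
\]
Markov's inequality gives (F4).

\emph{Case $q=2$.} Take nodes $k=1,\dots,2^{J+1}-1$ and root $0$, with $k^-=\lfloor k/2\rfloor$. Write $D(k)=\lfloor\log_2k\rfloor$ and set
\[
 \mu_k=4^{-k-D(k)},\qquad e_k=2^{3-k-2D(k)},\qquad b=\mu_{2^J}.
\]
Then $e_k/\mu_k=2^{k+3}$ and $e_k/\mu_{k^-}\in\{1,2,4\}$. For leaves, $\mu_k\leq b\leq e_k/16$. So this is a funnel, with $a_k=2^{-D(k)}$ and $\omega=2^{-2^{J+1}-J}$. Property (F2) follows from $e_{k+1}\leq e_k/2$ and $e_k\leq4a_k$. For (F3),
\[
 \sum_k\mu_k(e_k/\mu_k)^2=64\sum_k4^{-D(k)}\leq128.
\]
Since $a_k/e_k=2^{k+D(k)-3}$, we have $v_k\leq\mu_k^{-1/2}/4\leq1/(8\omega)$, which gives (F1). Also, $v_k>z$ implies $\mu_k<z^{-2}$. The $\mu_k$ are distinct powers of four, so (F4) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tlower}]
Until the last paragraph, constants depend only on $q$ and $L$, and not on $B$. All statements are for $J$ large given $B$, and $N$ large given $J$.

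By (F2), units of a funnel type $k\neq o$ have degree at most $5T_k/\mu_k\leq20e_k/\mu_k$ in $G$, and their total volume is $O(N)$. All other degrees are bounded. Hence $n\asymp NH\asymp\vol(\N)$, and (F3) gives Assumption \ref{adeg}.

\medskip\noindent\emph{Step 1: The spectrum of $G$.}
The Laplacian eigenvalues are those of $\bm I-\bm D^{-1}\bm A$, applied here to $G$. This operator preserves the functions that are constant on each type in each half. It is self-adjoint for the degree-weighted inner product, so it also preserves their orthogonal complement, the functions that sum to zero on each type in each half. On the complement, the expanders within types make all eigenvalues at least $0.1\cdot4/5$.

The type-constant functions decompose into those that are even and odd under exchange of the halves. Let $w_x=5D_x\mu_x$, so that $\sum_xw_x\asymp H$, and let $e_{xy}$ denote the edge weights of the tree of types. An odd eigenfunction solves
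\begin{equation}\label{odd}
 \sum_{y\sim x}e_{xy}(f_x-f_y)+2b\,\ind\{x\text{ is a funnel leaf}\}f_x=\lambda w_xf_x.
\end{equation}
An even eigenfunction solves the same equation without the term in $b$.

Root the tree of types at layer $H-1$. By (F2), the total of $w_x$ below an edge of weight $e$ is $O(He)$. Any set of types that omits this root is covered by the subtrees below its boundary edges. The weighted tree therefore has Cheeger constant $h\gtrsim1/H$. By Cheeger's inequality, the second even eigenvalue is at least $h^2/2\gtrsim H^{-2}$. The second odd eigenvalue is no smaller, because the term in $b$ adds a nonnegative quadratic form.

Let $\lambda^*$ be the first odd eigenvalue. The constant test function gives $\lambda^*\lesssim\omega/H=\delta/H^2$. So the two smallest eigenvalues of $G$ are $0$ and $\lambda^*$, and all others are $\gtrsim H^{-2}$.

\medskip\noindent\emph{Step 2: The eigenfunction.}
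By the Perron--Frobenius theorem, the solution $f$ of \eqref{odd} for $\lambda^*$ can be taken positive. Normalize it by $\sum_xw_xf_x^2=\sum_xw_x$. Let $F=\max_xf_x$, and write $f^j$ for the value on layer $j$, so $f^0=f_o$. Summing \eqref{odd} over the subtree at a funnel node $k\neq o$ and using (F2) gives
\[
 -C\lambda^*F\leq f_{k^-}-f_k\leq2\omega Fa_k/e_k.
\]
Adding these inequalities along the path to $o$ yields
\begin{equation}\label{drop}
 f_o-2\omega v_kF\leq f_k\leq f_o+C\lambda^*F\cdot\operatorname{depth}(k).
\end{equation}
Summing \eqref{odd} over the layers beyond $j$ gives
\begin{equation}\label{slope}
 f^{j+1}-f^j=\lambda^*\sum_{\text{layers }x>j}w_xf_x,
\end{equation}
so $0\leq f^j-f_o\lesssim\delta F$.

By (F1) and $\delta\to0$, these bounds imply $F=(1+o(1))f_o$ and $\min_xf_x\geq f_o-F/2\geq F/3$. Hence $1/3\leq f\leq3$. Summing \eqref{odd} over all types now gives $\lambda^*\asymp\omega/H$. Since $\operatorname{depth}(k)\leq4v_k$ by (F2), we conclude from \eqref{drop} and \eqref{slope} that
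\begin{equation}\label{fest}
 \abs{f_k-f_o}\lesssim\omega v_k,\qquad \abs{f^j-f_o}\lesssim\delta,\qquad
 f^{j+1}-f^j\gtrsim\omega\ \text{ for }j\leq H/2-1.
\end{equation}

\medskip\noindent\emph{Step 3: The positions.}
The network $\bm A^0$ has $L-1$ zero eigenvalues, followed by $\lambda^*$. Let $\bm V^0$ collect the normalized, degree-scaled indicators of its components and the eigenvector from Step 2. The corresponding positions $X_i^0$ are as follows. Each expander component sits at its own standard basis vector. Type $x$ in the two halves of $G$ sits at $(1,\pm f_x)/\sqrt{1+f_x^2}$ in the remaining coordinate plane.

Fix $J$ and let $N\to\infty$. The Laplacians of $\bm A$ and $\bm A^0$ differ in a bounded number of bounded entries, and the entries of $\bm V^0$ tend to zero uniformly. So the columns of $\bm V^0$ satisfy the eigenvector equations of $\bm A$ up to errors of vanishing norm. The added links increase the Dirichlet form and at most double the degrees, so the min-max principle gives $\lambda_{L+1}(\bm A)\geq\lambda_{L+1}(\bm A^0)/2\gtrsim H^{-2}$. This exceeds $2\lambda^*$. Hence the projection of $\bm V^0$ on the eigenvectors of $\bm A$ beyond the $L$th vanishes. It follows that $\lambda_L\to\lambda^*$ and that $\bm V\bm O-\bm V^0\to0$ in Frobenius norm for suitable orthogonal matrices $\bm O$.

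Orthogonal transformations do not affect $k$-means, so we replace $\bm V$ by $\bm V\bm O$. Because $\norm{V_i^0}^2\gtrsim1/n$ and $\norm{X_i-X_i^0}\leq2\norm{V_i-V_i^0}/\norm{V_i^0}$, we obtain $\En\norm{X_i-X_i^0}^2\to0$. Take $N$ so large that
\begin{equation}\label{approx}
 \lambda_L\asymp\omega/H,\qquad \En\norm{X_i-X_i^0}^2+p(\text{small expanders})\leq\delta^2/B.
\end{equation}
Part (a) follows, since $H$ is constant for $q=2$. For part (b), use the two halves and the $L-2$ expander components. Their conductances are $O(\omega/H)$ and $O(N^{-1/2})$, respectively.

\medskip\noindent\emph{Step 4: Merging any two clusters is costly.}
Fix a spectral partition. By \eqref{fest}, the positions $X^0$ of layers $j,j'\leq H/2$ in one tube are at distance $\gtrsim\omega\abs{j-j'}$. A ball of radius $2c\delta$ contains at most $1+CcH$ of them. For $c$ small and $B$ large, at least $H/4$ layers are thus farther than $2c\delta$ from all $L$ centers. By \eqref{approx}, at most a share $1/(c^2B)$ of units have $\norm{X_i-X_i^0}>c\delta$. For $B$ large, this leaves $p\{r_i>c\delta\}\gtrsim1$. Lemma \ref{lkm}(b) gives
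\begin{equation}\label{costly}
 \min\{p(\C_\ell),p(\C_m)\}\norm{c_\ell-c_m}^2\gtrsim\delta^2\qquad\text{for all }\ell\neq m.
\end{equation}

\medskip\noindent\emph{Step 5: A tube is divided.}
Define $K$ \emph{anchors}: the positions $X^0$ of layer $0$ in the two halves and of the $K-2$ large expanders. They are at least $1/2$ apart. Let $R_i\leq2$ be the distance from $X_i$ to the nearest anchor. By \eqref{fest}, $R_i\leq C\delta\,\ind\{i\text{ is in a tube}\}+R_i'$. Here $R_i'$ equals $\norm{X_i-X_i^0}$, plus $C\omega v_k$ on funnel type $k\neq o$, plus $2$ on the small expanders. By (F4), \eqref{Hdef}, and \eqref{approx},
\[
 z^2p\{R_i'>z\}\lesssim\delta^2/B+\omega^{2-\alpha}/H\lesssim\delta^2/B.
\]
Let $\pi(S)$ be the share of all units that lie both in $S$ and in a tube. Then \eqref{weak} gives
\begin{equation}\label{Rbd}
 \En[R_i\ind_S]\lesssim\delta\,\pi(S)+\delta\sqrt{p(S)/B}.
\end{equation}

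In particular, the minimum of \eqref{kmeans} is at most $\En R_i^2\lesssim\delta\to0$. Each anchor has a nonvanishing share of units within $o(1)$ of it, so it has a center within $1/20$. A unit within $1/20$ of an anchor is therefore assigned to a center within $3/20$ of that anchor. Consequently, no cluster contains such units for two different anchors. Associate each cluster with the anchor of these units, or with an arbitrary anchor if it has none. Every unit $i$ is then within $40R_i$ of its cluster's anchor.

Suppose $\C_\ell$ and $\C_m$ have the same anchor $\bar X$, with $p(\C_\ell)\leq p(\C_m)$. By \eqref{Rbd},
\[
 \norm{c_\ell-\bar X}\lesssim\delta\,\frac{\pi(\C_\ell)}{p(\C_\ell)}+\frac{\delta}{\sqrt{Bp(\C_\ell)}},
\]
and likewise for $m$. Since $\pi\leq p$, this implies
\[
 p(\C_\ell)\norm{c_\ell-c_m}^2\lesssim\delta^2\big(\min\{p(\C_\ell),\pi(\C_\ell)+\pi(\C_m)\}+1/B\big).
\]
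For large $B$, comparison with \eqref{costly} shows that the minimum is at least a constant $c_0>0$ that does not depend on $B$.

All but $o(n)$ units of each tube and large expander lie within $1/20$ of their own anchor. The other units number $O(n/B)$. So $\bar X$ must be the anchor of a tube, and for large $B$, both clusters contain at least $c_0n/2$ units of that tube. A cluster that shares its anchor with no other contains almost all of a tube or large expander. Thus every cluster has $\gtrsim n$ units. Since $L>K$, some two clusters do share an anchor.

\medskip\noindent\emph{Step 6: Counting links.}
Each of these two clusters contains a share between $c$ and $1-c$ of one tube, for a constant $c>0$. Let $s_j$ be its share of layer $j$. If $\max_js_j-\min_js_j\geq c/2$, the matchings contribute at least $cN/2$ links to its boundary. Otherwise $s_0\in[c/2,1-c/2]$, and the expander on layer $0$ contributes at least $0.4Ns_0(1-s_0)$ links. Either way, its conductance is $\gtrsim1/H$.

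Finally, fix $B$. Then $H\asymp\omega^{-\alpha/3}$ and $\lambda_L\asymp\omega^{1+\alpha/3}$, so $1/H\asymp\lambda_L^{\alpha/(3+\alpha)}$. The exponent equals $(q-2)/(4q-2)$, which proves (c).
\end{proof}

\begin{proof}[Proof of Proposition \ref{psmall}]
Use the construction with $q=\infty$, $K=2$, and $H=1$. The conclusions of Steps 1--3 about the spectrum and positions require only $\omega H\to0$, so $\lambda_L\to0$ and $\lambda_{L+1}\gtrsim1$. The funnel is a path with $J$ edges. Summing \eqref{odd} over the ancestors of $k$ shows that $f_{k^-}>f_k$.

Fix a large $J\geq L$ and let $N\to\infty$. Then $X_i^0$ takes more than $L$ fixed, distinct values, each on a nonvanishing share of units. Hence $p\{r_i>z\}$ is bounded below for some fixed $z>0$. By Lemma \ref{lkm}(b) and $\Delta\leq2$, every cluster has at least $c_Jn$ units, for some $c_J>0$. The clusters thus meet $G$ in $L$ disjoint nonempty sets. One of these has conductance in $G$ at least $\lambda_L(G)/2\geq\lambda_3(G)/2\gtrsim1$, uniformly in $J$. Passing to the whole cluster in $\bm A$ cannot shrink its boundary and adds only $O(\sqrt N)$ to its volume. Taking $N$ large for each $J$ completes the proof.
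\end{proof}

\subsection{Proof of the Upper Bound}

Write $\lambda=\lambda_L$, $\bm\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_L)$, and $U_i=V_i\sqrt{\vol(\N)/d_i}$. Choose the sign of the first eigenvector so that $U_{i1}=1$. Under Assumption \ref{adeg},
\begin{equation}\label{U}
 X_i=\frac{U_i}{\norm{U_i}},\qquad \En[d_i\norm{U_i}^2]\leq LM,\qquad
 \sum_jA_{ij}(U_i-U_j)=d_i\bm\Lambda U_i.
\end{equation}
By H\"older's inequality, $\vol(S)/n\leq Mp(S)^{1-1/q}$. For $S\subseteq\N$, define
\[
 \sigma(S)=\frac1n\sum_{i\in S}\Big\lVert\sum_{j\in S}A_{ij}(U_i-U_j)\Big\rVert.
\]
This measures the total current entering and leaving the subnetwork on $S$. By \eqref{U} and the Cauchy--Schwarz inequality,
\begin{equation}\label{global}
 \sigma(\N)\leq M\sqrt L\,\lambda.
\end{equation}

\begin{lemma}\label{lflux}
Let Assumption \ref{adeg} hold with $q>1$.
\begin{enumerate}[(a)]
\item If $g\colon\R^L\to\R$ is convex and 1-Lipschitz and $S'\subseteq S$, then
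\[
 \Big\lvert\sum_{i\in S'}\sum_{j\in S\setminus S'}A_{ij}\big(g(U_i)-g(U_j)\big)\Big\rvert\leq n\sigma(S).
\]
\item For $\ell\neq m$ and $\Delta=\norm{c_\ell-c_m}$, the number of links between $\C_\ell\cap S$ and $\C_m\cap S$ is at most $10Mn\min\{1,\sigma(S)/\Delta\}^{(1-1/q)/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Using a subgradient of $g$ at $U_i$,
\[
 \sum_{j\in S}A_{ij}\big(g(U_i)-g(U_j)\big)\leq\Big\lVert\sum_{j\in S}A_{ij}(U_i-U_j)\Big\rVert.
\]
Summing over $S'$ gives the upper bound, and summing over $S\setminus S'$ gives the lower bound.

(b) In the notation of Lemma \ref{lkm}, let $h_i=t_i\norm{U_i}=\langle U_i,u\rangle-b_0\norm{U_i}$, where $b_0=\langle(c_\ell+c_m)/2,u\rangle\in[-1,1]$. Apply (a) to both terms with $S'=\{i\in S\colon h_i>0\}$. The differences $h_i-h_j$ over links from $S'$ to $S\setminus S'$ are positive and sum to at most $2n\sigma(S)$.

A link from $i\in\C_\ell\cap S$ to $j\in\C_m\cap S$ is of this kind, with $h_i-h_j\geq t_i$. At most $2n\sigma(S)/t$ such links have $t_i>t$. By Lemma \ref{lkm}(a), at most $Mn(8t/\Delta)^{1-1/q}$ have $t_i\leq t$. If $0<\sigma(S)\leq\Delta$, take $t=\sqrt{\sigma(S)\Delta}$. If $\sigma(S)=0$, let $t\downarrow0$. Otherwise, use the bound $Mn$ on the total number of links.
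\end{proof}

When two centers are very close, \eqref{global} is too crude. The proof below finds a region around them through which much less current flows.

\begin{proof}[Proof of Theorem \ref{tupper}]
Constants depend only on $L,q,M,\rho$. We may assume $\lambda<1$. Recall that $\alpha=1-2/q\in(0,1]$. Since $\alpha\leq1-1/q$, we have $\vol(S)/n\lesssim p(S)^\alpha$, and Lemma \ref{lflux}(b) holds with exponent $\alpha/2$.

Fix $\C_\ell$ with $p(\C_\ell)\geq\rho$ and $m\neq\ell$. It suffices to show that $O(n\lambda^\gamma)$ links join $\C_\ell$ and $\C_m$. Let $\Delta=\norm{c_\ell-c_m}$. If $\Delta>\sqrt\lambda/2$, Lemma \ref{lflux}(b) and \eqref{global} give the bound $O(n\lambda^{\alpha/4})$. So assume $\Delta\leq\sqrt\lambda/2$. Lemma \ref{lkm}(b), H\"older's inequality, and \eqref{weak} with $1/s=1-1/q$ give
\begin{equation}\label{res}
 p\{r_i>z\}\lesssim\Delta^2/z^2,\qquad \En[d_ir_i\ind_S]\lesssim\Delta\,p(S)^{\alpha/2}.
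\end{equation}
The second inequality is the essential use of $q>2$.

\medskip\noindent\emph{Step 1: Local coordinates.}
By Jensen's inequality and \eqref{U}, the first coordinate of $c_\ell$ is at least $4\eta:=\sqrt{\rho/(LM)}$. The map $\Pi(x)=x/x_1$ sends $X_i$ to $U_i$ and is Lipschitz on $\{\norm x\leq1,\ x_1\geq\eta\}$. Put
\[
 U^*=\Pi(c_\ell),\qquad y_i=\norm{U_i-U^*},\qquad Z=\{\norm{\Pi(c_k)-U^*}\colon c_{k1}\geq\eta\}.
\]
The set $Z$ contains zero and at most $L-1$ other points. We claim that
\begin{equation}\label{local}
 \operatorname{dist}(y_i,Z)\lesssim r_i\ \text{ if }y_i\leq1,\qquad
 \min\{y_i,1\}\lesssim r_i\ \text{ if }i\in\C_\ell.
\end{equation}
Both are trivial if $r_i\geq\eta$. If $y_i\leq1$, then $X_{i1}\geq(1+\norm{U^*})^{-1}\geq2\eta$. So in either case, $r_i<\eta$ places both $X_i$ and its center in the region where $\Pi$ is Lipschitz, which proves the claim.

Call $t\in(0,1/2]$ \emph{clear} if $Z\cap(t/2,3t)=\emptyset$. For any $s\in(0,1/2]$, there is a clear $t\in[8^{-L}s,s]$, because the intervals associated with $t=8^{-k}s$, $k=0,\dots,L$, are disjoint. For clear $t$, let $S_t=\{y_i\leq t\}$, and let $S_t^\circ$ consist of the units of $S_t$ whose neighbors all lie in $S_t$. Define
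\[
 \beta(t)=\vol(S_t\setminus S_t^\circ)/n,\qquad \tau(t)=\max(Z\cap[0,t]).
\]
By \eqref{res} and \eqref{local},
\begin{equation}\label{clear}
 y_i\leq\tau(t)+Cr_i\ \text{ on }S_t,\qquad
 p\{t<y_i\leq2t\}+p(\C_\ell\setminus S_t)\lesssim(\Delta/t)^2.
\end{equation}

\medskip\noindent\emph{Step 2: A small boundary admits little current.}
Let $t$ be clear, and let $Q$ be $n^{-1}$ times the sum of $\norm{U_i-U_j}$ over the links leaving $S_t^\circ$. There are at most $n\beta(t)$ such links, and their endpoints lie in $S_t$. Using $\norm{U_i-U_j}\leq y_i+y_j$, \eqref{clear}, and \eqref{res} applied to the set of endpoints,
\[
 Q\lesssim\beta(t)\tau(t)+\beta(t)^{\alpha/2}\Delta.
\]
Likewise, $Q':=\lambda\En[d_iy_i\ind_{S_t^\circ}]\lesssim\lambda(\tau(t)+\Delta)$. For $i\in S_t^\circ$,
\[
 \sum_{j\in S_t^\circ}A_{ij}(U_i-U_j)=d_i\bm\Lambda U^*+d_i\bm\Lambda(U_i-U^*)-\sum_{j\notin S_t^\circ}A_{ij}(U_i-U_j).
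\]
The left side sums to zero over $S_t^\circ$, so $\vol(S_t^\circ)\norm{\bm\Lambda U^*}/n\leq Q+Q'$. Taking norms in the same identity and summing gives
\begin{equation}\label{current}
 \sigma(S_t^\circ)\leq2(Q+Q')\lesssim(\beta(t)+\lambda)\tau(t)+(\beta(t)^{\alpha/2}+\lambda)\Delta.
\end{equation}

\medskip\noindent\emph{Step 3: Little current gives a small boundary at a smaller radius.}
Let $t<t'$ be clear. A link leaving $S_t$ either touches $S_{t'}\setminus S_{t'}^\circ$, or touches $\{t<y_i\leq2t\}$, or lies within $S_{t'}^\circ$ and has $\abs{y_i-y_j}>t$. Lemma \ref{lflux}(a), with $g=\norm{\cdot-U^*}$, bounds the number of the last kind by $n\sigma(S_{t'}^\circ)/t$. Since $\abs{S_t\setminus S_t^\circ}\leq\abs{\partial S_t}$,
\begin{equation}\label{descend}
 \beta(t)\lesssim\big[\beta(t')+(\Delta/t)^{2\alpha}+\sigma(S_{t'}^\circ)/t\big]^\alpha.
\end{equation}
The same argument with $\N$ in place of $S_{t'}$ and $S_{t'}^\circ$ gives
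\begin{equation}\label{start}
 \beta(t)\lesssim\big[(\Delta/t)^{2\alpha}+\lambda/t\big]^\alpha.
\end{equation}

\medskip\noindent\emph{Step 4: Iteration.}
Let $x\in[\sqrt\lambda,1]$ and $s=\Delta/x\leq1/2$. Choose a clear radius $t^{(1)}\in[8^{-L}/2,1/2]$. While $t^{(k)}>s$, put $s_k=\max\{\tau(t^{(k)}),s\}<t^{(k)}$ and choose a clear $t^{(k+1)}\in[8^{-L}s_k,s_k]$. If $t^{(k+1)}>s$, then $s_k=\tau(t^{(k)})\in Z$. A clear radius is not in $Z$, so in that case $\tau(t^{(k+1)})<\tau(t^{(k)})$. The process therefore stops at an index of at most $L+1$, with a radius $t\in[8^{-L}s,s]$.

Write $\beta_k=\beta(t^{(k)})\leq M$. Since $\lambda\leq x^2$ and $\Delta\leq x$, \eqref{start} gives $\beta_1\lesssim x^{2\alpha^2}$. By \eqref{current}, \eqref{descend}, and $x\beta_k^{\alpha/2}\leq x^2+\beta_k^\alpha$,
\[
 \beta_{k+1}\lesssim\big[\beta_k+x^{2\alpha}+\lambda+x\beta_k^{\alpha/2}\big]^\alpha\lesssim(\beta_k+x^2)^{\alpha^2}.
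\]
With $\zeta=\alpha^{2(L+1)}$, the final radius thus satisfies
\begin{equation}\label{final}
 \beta(t)\lesssim x^{2\zeta},\qquad \sigma(S_t^\circ)/\Delta\lesssim x^{2\zeta}\tau(t)/\Delta+x^{\alpha\zeta}.
\end{equation}

\medskip\noindent\emph{Step 5: Choice of $x$.}
Let $x_k=\lambda^{\zeta^k/2}$ for $k=0,\dots,L-1$. The $L$ intervals $(\Delta/x_k^\zeta,\Delta/x_k]$ are disjoint, and they are empty if $q=\infty$. One of them contains no point of $Z$. Take $x$ to be the corresponding $x_k$. Then $\tau(t)\leq\Delta/x^\zeta$, and \eqref{final} gives $\sigma(S_t^\circ)/\Delta\lesssim x^{\alpha\zeta}$.

A link between $\C_\ell$ and $\C_m$ touches $\C_\ell\setminus S_t$, touches $S_t\setminus S_t^\circ$, or lies within $S_t^\circ$. By \eqref{clear}, \eqref{final}, and Lemma \ref{lflux}(b), the number of these links divided by $n$ is
\[
 \lesssim x^{2\alpha}+x^{2\zeta}+x^{\alpha^2\zeta/2}\lesssim\lambda^{\alpha^2\zeta^L/4}=\lambda^\gamma.\qedhere
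\]
\end{proof}

\subsection{Proof of the Inference Results}

\begin{proof}[Proof of Corollary \ref{cinf}]
(a) The term $s=1$ in Assumption \ref{adep} gives Assumption \ref{adeg} with $q=2+2\epsilon$. Fix $\rho\in(0,1]$. If $p(\C_\ell)\geq\rho$, Theorem \ref{tupper} gives $\abs{\partial\C_\ell}/n\leq MC\lambda_L^\gamma$. Otherwise $\abs{\partial\C_\ell}/n\leq M\rho^{1-1/q}$. Letting $n\to\infty$ and then $\rho\to0$ shows that $\abs{\partial\C_\ell}/n\to0$. Now apply \eqref{leungbd}.

(b) For $q=2$, the tube length $H$ is constant. We first show that $N$ can be chosen so that each layer lies in a single cluster, apart from at most $N/J$ units. Otherwise, for some fixed $J$ and arbitrarily large $N$, a spectral partition would give a nonvanishing share of one layer to each of two clusters. Since $\En\norm{X_i-X_i^0}^2\to0$ as $N\to\infty$, the layer's position $X^0$ would be within $o(1)$ of the hyperplane bisecting their centers. A nonvanishing share of units in one cluster would then have $t_i=o(1)$. This contradicts Lemma \ref{lkm}(a), because \eqref{costly} bounds the distance between centers away from zero for fixed $J$.

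The matchings divide each tube into $N$ disjoint paths, each with one unit per layer. Give each path $P$ a standard normal variable $\xi_P$ and each unit a standard normal variable $\varepsilon_i$, all independent. For a constant $\nu$, set $W_i=\varepsilon_i+\nu\xi_P$ if $i\in P$, and $W_i=\varepsilon_i$ outside the tubes. Sets of units at distance at least $H$ are independent, as are the sets in Theorem \ref{tlower}(b).

Let $Z_+$ and $Z_-$ be $N^{-1/2}\sum_P\xi_P$ over the two tubes. They are independent standard normals. Let $h_\ell$ be the number of layers almost entirely contained in $\C_\ell$. By Step 5 of the proof of Theorem \ref{tlower}, these layers belong to one tube. Moreover, $h_\ell\geq1$ except for exactly $K-2$ clusters, one per large expander, for which $h_\ell=0$. As $J\to\infty$,
\[
 N^{-1/2}\sum_{i\in\C_\ell}W_i=\nu h_\ell Z_\pm+N^{-1/2}\sum_{i\in\C_\ell}\varepsilon_i+o(1)
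\]
in mean square, where the sign identifies the tube. The second terms on the right are independent across clusters and of $Z_\pm$, with variances bounded above and away from zero.

Now take $\nu$ large. Two clusters in the same tube have limiting correlation arbitrarily close to one. With limiting probability arbitrarily close to one, the signs of all cluster means are given by $K$ independent fair signs: those of $Z_+$, $Z_-$, and the $K-2$ remaining sums of $\varepsilon_i$. These agree with probability $2^{1-K}$, and the test rejects when all the means have the same sign.
\end{proof}

\end{document}
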